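# Sharp Worst-Case Convergence Times of a Distributed Algorithm Solving Linear Equations on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Mou, Liu and Morse solves a linear system over a network by local averaging and exact projection, with no step size. We bound its convergence time $T$ on every fixed, strongly connected, directed network with arbitrary stochastic weights, in terms of the largest mean hitting time $H$ of the associated random walk. If each of $n$ agents knows one row of a nonsingular $n\times n$ matrix with condition number $\kappa$, then
$$H/8\le T\le C\kappa^4H\log^2 n .$$
The directed ring attains the upper bound, up to a constant, for $2\le\kappa\le n^{1/3}$. For consistent overdetermined systems the upper bound fails. The correct bound there is $C\kappa^2nH$, and suitably weighted networks attain it up to a constant. For nonsingular systems we obtain the same rate in mean square for Kaczmarz's method along any irreducible finite Markov chain, and for i.i.d. random networks with irreducible mean. The main tool extends the triangular truncation inequality to harmonic functions of a nonreversible Markov chain.

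## I. Introduction

For many processes on networks, one graph parameter sets the time scale. For consensus it is the spectral gap [1]. This paper looks for the corresponding parameter when the agents must solve $\mathbf Ax=b$ and the links may be one-way.

Mou, Liu and Morse [2] gave an algorithm for this task, closely related to projected consensus [3]. It converges exponentially on strongly connected directed networks, and it has also been studied on random networks [4]. The explicit rate bounds in [2], [5] are, however, exponentially small in the number of agents. Cao, Gibson, Mou and Liu [6] asked how the rate depends on the topology. They expanded the error as a sum over walks of products of projections, and graded each walk by how often it covers the network. For undirected networks they concluded that small diameter, homogeneous degrees and high mean degree tend to help.

Each term of that expansion is a run of Kaczmarz's method in the order given by the walk. Two orders are well understood. Independent sampling was analyzed by Strohmer and Vershynin [7]. For the cyclic order, Oswald [8] and Oswald and Zhou (see [9]) proved bounds containing a factor $\log^2n$, which is necessary in general. This is the closest earlier work, and it corresponds to one network, the directed ring. For Markovian orders, the coordinate descent bounds of [10] scale as $t_{\rm mix}^2/\min_i\pi_i$, where $t_{\rm mix}$ is a mixing time and $\pi$ is the stationary law. Even [11] obtained hitting-time rates for a different, variance-reduced method with small steps.

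We show that for nonsingular systems of bounded condition number, with one row per agent, the convergence time on every strongly connected network equals the hitting time up to a factor $O(\log^2n)$. No reversibility, mixing or damping is assumed. The difficulty is that a walk may revisit some agents very often before reaching the others, and exact projections can then move an error vector far while hardly shortening it. For overdetermined systems this effect can cost a factor of order $n$, as we also show.

Matrices are written in bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ stand for positive absolute constants in statements of bounds, and $L=\lceil\log_2n\rceil$. Section II describes the algorithm, Section III states the results, Section IV proves them, and Section V concludes.

## II. The Distributed Algorithm on a Directed Network

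Let $\mathbf Ax=b$ be a real system with $N$ unknowns and a unique solution $x^*$. Write $a_\mu^{\mathrm T}$ for the rows of $\mathbf A$, and $\kappa$ for the ratio of its largest and smallest singular values. The agents form the set $\mathcal V=\{1,\dots,n\}$, and equation $\mu$ is known to a nonempty set $S_\mu\subseteq\mathcal V$. Let $\mathbf P_i$ be the orthogonal projection onto the common kernel of the rows known to agent $i$. If agent $i$ knows no row, then $\mathbf P_i=\mathbf I$.

Agent $i$ gives weight $w_{ij}\ge0$ to the estimate of agent $j$.

**Assumption 1.** We have $n\ge2$, and $\mathbf W=[w_{ij}]$ is row-stochastic and irreducible.

The *equal-weight rule* of [2], [6] puts $w_{ij}=1/d_i$ for each of the $d_i$ agents that $i$ hears, itself included.

Each agent starts from a solution $x_i(0)$ of its own equations and iterates
$$x_i(t+1)=x_i(t)-\mathbf P_i\Big(x_i(t)-\sum_jw_{ij}x_j(t)\Big).$$
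The errors $y_i(t)=x_i(t)-x^*$ lie in $\mathcal S=\{y:\mathbf P_iy_i=y_i\text{ for all }i\}$. They satisfy $y(t+1)=\mathbf My(t)$, where $\mathbf M$ acts on $\mathcal S$ by
$$(\mathbf My)_i=\mathbf P_i(\mathbf Wy)_i,\qquad (\mathbf Wy)_i=\sum_jw_{ij}y_j .$$
Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $\mathbf W$, and let $\pi$ be its stationary law. The walk expansion of [6] reads
$$y_i(t)=\mathbb E_i\big[\mathbf\Phi_t\,y_{X_t}(0)\big],\qquad \mathbf\Phi_t=\mathbf P_{X_0}\mathbf P_{X_1}\cdots\mathbf P_{X_t}.\tag{1}$$

## III. Impacts of Directed Topology on the Convergence Time

### A. Theoretical Analysis

**Definition III.1 (Hitting Time).** For nonempty $U\subseteq\mathcal V$, let $\tau_U=\min\{t\ge0:X_t\in U\}$ and $\tau_U^+=\min\{t\ge1:X_t\in U\}$. The hitting time of the network is $H=\max_{i,j}\mathbb E_i\tau_j$.

We use three standard facts, valid for every irreducible finite chain [12, Ch. 2], [13, Ch. 10]:
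$$\pi_i\,\mathbb P_i(\tau_j<\tau_i^+)=\frac1{\mathbb E_i\tau_j+\mathbb E_j\tau_i}\ge\frac1{2H}\qquad(i\ne j),\tag{2}$$
$$\sum_{l\in U}\pi_l\,\mathbb E_l\,\#\{0\le t<\tau_U^+:X_t=j\}=\pi_j,\tag{3}$$
$$H\le2\max_j\mathbb E_\pi\tau_j.\tag{4}$$

**Definition III.2 (Convergence Time).** Let $\|y\|_\pi^2=\sum_i\pi_i\|y_i\|^2$. The convergence time $T$ is the least $t\ge1$ such that $\|\mathbf M^ty\|_\pi\le\frac12\|y\|_\pi$ for all $y\in\mathcal S$.

Both $\mathbf W$ and $\mathbf M$ are contractions in this norm. Hence $\|y(t)\|_\pi\le2^{-\lfloor t/T\rfloor}\|y(0)\|_\pi$, and every nonzero eigenvalue $\lambda$ of $\mathbf M$ satisfies
$$T\ge\frac{\ln2}{\ln(1/|\lambda|)}.\tag{5}$$

**Theorem III.3 (Convergence Bound).** *Let Assumption 1 hold. Let $\mathbf A\in\mathbb R^{N\times N}$ be nonsingular, with each row known to at most $k$ agents. Put*
$$T_*=Ck^2\kappa^4HL^2,$$
*where $C=4\cdot10^6$ suffices. Then:*

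*(a) $T\le T_*$.*

*(b) For all $i$ and $t$, $\ \mathbb E_i\|\mathbf\Phi_t\|^2\le(N+1)\,2^{-\lfloor t/T_*\rfloor}$.*

*(c) If every agent knows a row that no other agent knows, then $T\ge H/8$.*

Part (b) bounds the walk sum without using cancellation between walks. It therefore covers two other schemes.

**Corollary III.4 (Tokens and Random Networks).** *Under the hypotheses of Theorem III.3, put $\varepsilon_t=(N+1)2^{-\lfloor t/T_*\rfloor}$.*

*(a) Pass a single estimate $x$ along $X_0,\dots,X_t$, each agent projecting it onto the solution set of its own equations. The final mean-square error is at most $\varepsilon_t\|x-x^*\|^2$.*

*(b) Run the algorithm with i.i.d. random stochastic matrices $\mathbf W(t)$ of mean $\mathbf W$. Then $\mathbb E\|y_i(t)\|^2\le\varepsilon_t\max_j\|y_j(0)\|^2$ for all $i$.*

*Proof.* In (a) the error is $\mathbf\Phi_t^{\mathrm T}(x-x^*)$. In (b), condition on the matrices, expand over walks as in (1), and apply Jensen's inequality. By independence, the expected weight of each walk is its probability under $\mathbf W$. ∎

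We now revisit the three features singled out in [6]. Take a nonsingular system with one row per agent and bounded $\kappa$.

*1) Diameter.* Use equal weights, and suppose the network is balanced: each agent is heard by as many agents as it hears. Then $\pi_i=d_i/(n\langle d\rangle)$, where $\langle d\rangle$ is the mean degree. By (2), $\mathbb E_i\tau_j\le n\langle d\rangle$ whenever $w_{ij}>0$. A network of diameter $D$ therefore has $T=O(n\langle d\rangle D\log^2n)$.

*2) Degree Distribution.* In the same setting, $1/\pi_j=\mathbb E_j\tau_j^+\le1+H$ gives $T\ge(n\langle d\rangle/d_{\min}-1)/8$. A single agent whose degree is far below the mean slows the solution of every such system.

*3) Mean Degree.* With one-way links, additional edges can do great harm. The equal-weight directed ring, in which $i$ hears itself and $i+1$, has $H=2(n-1)$. If every agent also hears agent 1, then each attempt of the walk to get from 1 to $n$ succeeds with probability $2^{-(n-2)}$. Hence $T\ge2^{n-5}$.

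Direction can also help. On the ring with $w_{i,i+1}=\frac12$ and $w_{ii}=w_{i,i-1}=\frac14$, the drift gives $H\le4n$, so $T=O(n\log^2n)$. The matrix $\mathbf W$ has a nontrivial eigenvalue of modulus $1-O(n^{-2})$. Thus the linear system is solved much faster than plain consensus is reached on the same network.

### B. Worst-Case Results

The factors $\kappa^4$ and $\log^2n$ are needed simultaneously.

**Theorem III.5 (Ring Bound).** *Let $2\le\kappa\le\sqrt n$. On the equal-weight directed ring there is a nonsingular $n\times n$ system, with one row per agent and condition number $\kappa$, for which*
$$T\ge c\,\kappa^4H\ln^2(n/\kappa^2).$$

For $\kappa\le n^{1/3}$ this matches Theorem III.3(a) up to a constant. The next result shows that linear independence of the rows is essential.

**Theorem III.6 (Overdetermined Systems).** *Under Assumption 1, every system with a unique solution has $T\le27\kappa^2nH$. Conversely, for every even $n\ge18$ and every $\kappa\ge1$, there are a weighted network satisfying Assumption 1 and an overdetermined system, with one row per agent and condition number $\kappa$, for which*
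$$T\ge c\,\kappa^2nH.$$

## IV. Proof of the Convergence Bound

We bound $(\mathbf I-\omega\mathbf M)^{-1}$ uniformly over complex $\omega$ with $|\omega|=1$. Fix such an $\omega$ and complexify all spaces, which does not change operator norms. For a scalar-, vector- or matrix-valued function $g$ on $\mathcal V$, define the energy
$$\mathcal D(g)=\frac12\sum_{i,j}\pi_iw_{ij}\|g_i-\omega g_j\|^2=\operatorname{Re}\langle g,(\mathbf I-\omega\mathbf W)g\rangle_\pi .$$
Matrix values are measured in the Frobenius norm. Note that $\sqrt{\mathcal D}$ is a seminorm.

Call $i$ a *pole* of a scalar function $g$ if $g_i\ne\omega(\mathbf Wg)_i$. The process $\omega^tg_{X_t}$ is a martingale until the walk reaches a pole. The proof rests on one observation: in the basis $\{a_\mu\}$, the $\mu$th coordinate is changed only by the projections of agents in $S_\mu$. That coordinate therefore has few poles.

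**Theorem IV.1 (Local Bound).** *Assume the hypotheses of Theorem III.3, and scale $\mathbf A$ so that $\|\mathbf A\|=1$. Let $y\in\mathcal S$ and $f:\mathcal V\to\mathbb C^N$ satisfy*
$$\mathbf P_i(y-\omega\mathbf Wy-f)_i=0$$
*for all $i$ outside a set $B$ of at most $k$ agents. Then, for every $o\in\mathcal V$,*
$$\|\mathbf Ay_o\|^2\le(300k\kappa L)^2H\big(\mathcal D(y)+H\|f\|_\pi^2\big).$$

Three lemmas lead to this theorem.

**Lemma 1 (Oscillation).** *If a scalar function $g$ has at most $s$ poles, then for all $i,j$,*
$$(|g_i|-|g_j|)^2\le2(s+1)H\,\mathcal D(g).$$

*Proof.* Let $U$ consist of $i$, $j$ and the poles, and put $p_{lm}=\mathbb P_l(X_{\tau_U^+}=m)$ for $l,m\in U$. Start the walk at $l\in U$, and let $Z_t=\omega^tg_{X_t}$. From time 1 onward, $Z_{t\wedge\tau_U^+}$ is a bounded martingale. Its increments are orthogonal to each other and to $Z_1-Z_0$, so
$$\mathbb E_l|Z_{\tau_U^+}-Z_0|^2=\mathbb E_l\sum_{0\le t<\tau_U^+}|g_{X_t}-\omega g_{X_{t+1}}|^2 .$$
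Multiply by $\pi_l$ and sum over $l\in U$. By (3), the right side becomes $2\mathcal D(g)$. Therefore
$$2\mathcal D(g)\ge\sum_{l,m\in U}\pi_lp_{lm}(|g_l|-|g_m|)^2.\tag{6}$$

Split $U$ into nonempty parts $U'$ and $U''$, and pick $u\in U'$ and $v\in U''$. Every excursion from $u$ that reaches $v$ contains two successive visits to $U$, the first in $U'$ and the second in $U''$. Comparing long-run frequencies and using (2) gives
$$\sum_{l\in U',\,m\in U''}\pi_lp_{lm}\ge\pi_u\mathbb P_u(\tau_v<\tau_u^+)\ge\frac1{2H}.$$
The same bound holds with the two parts exchanged.

Order $U$ by the value of $|g|$, and let $\delta_1,\dots,\delta_{|U|-1}\ge0$ be the successive gaps. Each square in (6) is at least the sum of the squared gaps lying between $l$ and $m$. Each gap defines a split of $U$. Since $|U|-1\le s+1$,
$$2\mathcal D(g)\ge\frac1H\sum_r\delta_r^2\ge\frac{(\sum_r\delta_r)^2}{(s+1)H}\ge\frac{(|g_i|-|g_j|)^2}{(s+1)H}.\qquad∎$$

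For the next two lemmas, fix a matrix $\mathbf G\in\mathbb C^{N\times N}$ with $\|\mathbf G\|\le1$ and agents $i_1,\dots,i_N$, not necessarily distinct. For $g:\mathcal V\to\mathbb C^N$, with coordinate functions $g^1,\dots,g^N$, define the seminorm
$$[g]=\Big(\sum_{\mu}\big|(\mathbf Gg_{i_\mu})_\mu\big|^2\Big)^{1/2}.$$
Each row of $\mathbf G$ is thus applied to the vector at its own agent.

**Lemma 2 (Truncation).** *If each $g^\nu$ has at most $s$ poles, where $s\ge1$, then*
$$[g]\le4L\sqrt s\,\Big(\sum_\nu\max_i|g_i^\nu|^2\Big)^{1/2}.$$

*Proof.* Put $m_\nu=\max_i|g_i^\nu|^2$ and normalize so that $\sum_\nu m_\nu=1$. For nonempty $U$, define
$$(\mathcal H_Uu)_i=\mathbb E_i\big[\omega^{\tau_U}u_{X_{\tau_U}}\big].$$
For every $i$ and $\mu$ we have $|(\mathbf G(\mathcal H_Uu)_i)_\mu|^2\le\max_{l\in U}|(\mathbf Gu_l)_\mu|^2$. Bounding the maximum by a sum and summing over $\mu$ gives
$$[\mathcal H_Uu]^2\le\sum_{l\in U}\|u_l\|^2.\tag{7}$$

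Choose a nonempty set $\Gamma_\nu$ of at most $s$ agents containing the poles of $g^\nu$. Define a probability distribution on $\mathcal V$ by
$$q_j=\sum_{\nu:\,j\in\Gamma_\nu}\frac{m_\nu}{|\Gamma_\nu|}.$$
Optional stopping at $\tau_{\Gamma_\nu}\wedge\tau_U$ shows that
$$|g_l^\nu-(\mathcal H_Ug^\nu)_l|\le2\sqrt{m_\nu}\;\mathbb P_l(\tau_{\Gamma_\nu}<\tau_U).$$
Square this, bound the squared probability by $\sum_{j\in\Gamma_\nu}\mathbb P_l(\tau_j<\tau_U)$, and sum over $\nu$. We obtain
$$\|g_l-(\mathcal H_Ug)_l\|^2\le4s\sum_jq_j\,\mathbb P_l(\tau_j<\tau_U).\tag{8}$$

Draw $\xi_1,\xi_2,\dots$ independently from $q$. For $0\le r<L$, set
$$U_r=\{\xi_1,\dots,\xi_{2^r}\},\qquad u^{(r)}=g-\mathcal H_{U_r}g,$$
and set $U_L=\mathcal V$.

Fix a trajectory of the walk. Among $2^r+1$ independent samples from $q$, at most one is visited strictly before all the others. By symmetry, a specified sample has this property with probability at most $1/(2^r+1)$. So (8) yields, for every fixed $l$,
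$$\mathbb E_\xi\|u_l^{(r)}\|^2\le4s\,2^{-r}.$$

The function $u^{(r)}$ vanishes on $U_r$. If $r<L-1$, the remaining points of $U_{r+1}$ come from $2^r$ samples independent of $U_r$. If $r=L-1$, they are among $n\le2^{r+1}$ fixed agents. In both cases,
$$\mathbb E_\xi\sum_{l\in U_{r+1}}\|u_l^{(r)}\|^2\le8s.\tag{9}$$

The strong Markov property gives $\mathcal H_{U_{r+1}}\mathcal H_{U_r}=\mathcal H_{U_r}$, and $\mathcal H_{\mathcal V}$ is the identity. Hence
$$g=\mathcal H_{U_0}g+\sum_{r=0}^{L-1}\mathcal H_{U_{r+1}}u^{(r)}.$$
Apply (7) to each term and average over $\xi$. Using $\|g_{\xi_1}\|\le1$, (9) and Jensen's inequality, we get $[g]\le1+L\sqrt{8s}\le4L\sqrt s$. ∎

**Remark 1.** Take $\omega=1$, $N=n$, $i_\mu=\mu$ and $g_i^\nu=x_\nu\mathbb P_i(\tau_\nu<\tau_o)$. Lemma 2 then shows that entrywise multiplication by $[\mathbb P_i(\tau_j<\tau_o)]_{ij}$ increases spectral norms by a factor of at most $6L$, for every irreducible chain. On the directed ring this is the classical triangular truncation bound [14], [8].

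The dyadic decomposition follows the Rademacher–Menshov argument. Nested random landmarks appear in [15], the symmetry argument appears in committee selection [16], and successive elimination of the states of a directed chain appears in [17].

**Lemma 3 (Common Value).** *If each coordinate of $z:\mathcal V\to\mathbb C^N$ has at most $s$ poles, where $s\ge1$, then for every $o\in\mathcal V$,*
$$\|\mathbf Gz_o\|\le2[z]+56sL\sqrt{H\mathcal D(z)}.$$

*Proof.* Consider the scalar functions with value 1 at $o$ and at most $s$ poles. They form a finite union of affine spaces, and $\mathcal H_{\{o\}}1$ is one of them. So the nonnegative quadratic form $\mathcal D$ attains a minimum $\delta$ on this set, say at $h$. By homogeneity,
$$\delta\,|z_o^\nu|^2\le\mathcal D(z^\nu)\quad\text{for all }\nu.\tag{10}$$

If $16sH\delta\ge1$, then (10) gives $\|z_o\|^2\le16sH\mathcal D(z)$, which is enough.

Otherwise, Lemma 1 gives $(|h_i|-1)^2\le4sH\delta<\frac14$. Thus $|h_i|\ge\frac12$ for all $i$, and the function $hz_o:i\mapsto h_iz_o$ satisfies $[hz_o]\ge\frac12\|\mathbf Gz_o\|$.

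Put $g=z-hz_o$. Each $g^\nu$ vanishes at $o$ and has at most $2s$ poles. By (10), $\mathcal D(g^\nu)\le4\mathcal D(z^\nu)$. Lemma 1 therefore gives $\max_i|g_i^\nu|^2\le24sH\mathcal D(z^\nu)$. By Lemma 2,
$$\tfrac12\|\mathbf Gz_o\|\le[z]+[g]\le[z]+4L\sqrt{2s}\sqrt{24sH\mathcal D(z)}.$$
Since $4\sqrt{48}<28$, the lemma follows. ∎

*Proof of Theorem IV.1.* We first remove the forcing term. Let
$$v_i=\mathbb E_i\sum_{0\le t<\tau_o}\omega^tf_{X_t}.$$
Then $v_o=0$, and $(\mathbf I-\omega\mathbf W)v=f$ away from $o$. By (2), the expected number of visits to $j$ before $\tau_o$ is at most $2H\pi_j$, from any start. Hence
$$\|v_i\|\le2H\|f\|_\pi,\qquad|a_\mu^{\mathrm T}v_i|\le2H\|a_\mu^{\mathrm T}f\|_\pi,\qquad\mathcal D(v)=\operatorname{Re}\langle v,f\rangle_\pi\le2H\|f\|_\pi^2.\tag{11}$$

Write $y_i-v_i=\mathbf A^{\mathrm T}z_i=\sum_\mu z_i^\mu a_\mu$. For $i\notin B\cup\{o\}$, the vector $((\mathbf I-\omega\mathbf W)(y-v))_i$ lies in $\ker\mathbf P_i$, which is the span of the rows known to $i$. The rows are linearly independent, so the poles of $z^\mu$ lie in $S_\mu\cup B\cup\{o\}$. There are at most $3k$ of them. Since $\|\mathbf A^{-1}\|=\kappa$,
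$$\sqrt{\mathcal D(z)}\le\kappa\big(\sqrt{\mathcal D(y)}+\sqrt{2H}\,\|f\|_\pi\big).$$

Take $\mathbf G=\mathbf A\mathbf A^{\mathrm T}$ and choose $i_\mu\in S_\mu$. Then $\mathbf Gz_o=\mathbf Ay_o$. Since $a_\mu^{\mathrm T}y_{i_\mu}=0$, (11) gives
$$[z]^2=\sum_\mu|a_\mu^{\mathrm T}v_{i_\mu}|^2\le4H^2\|\mathbf Af\|_\pi^2\le4H^2\|f\|_\pi^2.$$
Lemma 3 with $s=3k$ now yields
$$\|\mathbf Ay_o\|\le k\kappa L\big(168\sqrt{H\mathcal D(y)}+242H\|f\|_\pi\big).$$
The Cauchy–Schwarz inequality finishes the proof, because $168^2+242^2<300^2$. ∎

To return to the time domain we use a discrete form of a known resolvent argument; compare [18].

**Lemma 4 (Decay).** *Let $\mathbf M$ be a contraction on a complex Hilbert space, and let $K\ge1$. Suppose that $\|y\|\le K\|(\mathbf I-\omega\mathbf M)y\|$ for all $y$ and all $|\omega|=1$. Let $t_0$ be the least even integer with $t_0\ge7K$. Then $t_0\le9K$ and $\|\mathbf M^{t_0}\|\le\frac12$.*

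*Proof.* Put $\chi_t=\min(t,t_0-t)$ and $u(\omega)=\sum_{t=0}^{t_0}\chi_t\omega^t\mathbf M^ty$. Then
$$(\mathbf I-\omega\mathbf M)u(\omega)=\sum_{t=1}^{t_0}(\chi_t-\chi_{t-1})\omega^t\mathbf M^ty .$$
Apply the hypothesis to $u(\omega)$, square, and integrate over the unit circle. Parseval's identity and the monotonicity of $\|\mathbf M^ty\|$ give
$$\frac{t_0^3}{12}\|\mathbf M^{t_0}y\|^2\le\sum_t\chi_t^2\|\mathbf M^ty\|^2\le K^2t_0\|y\|^2 .$$
Finally, $12/49<1/4$ and $t_0\le7K+2\le9K$. ∎

*Proof of Theorem III.3.* Scale $\mathbf A$ so that $\|\mathbf A\|=1$, and put $R=(300k\kappa^2L)^2H$.

*(a)* Let $y\in\mathcal S$ and $f=(\mathbf I-\omega\mathbf M)y$. Since $\mathbf P_iy_i=y_i$, we have
$$\mathcal D(y)=\operatorname{Re}\langle y,f\rangle_\pi\le\|y\|_\pi\|f\|_\pi.\tag{12}$$
Apply Theorem IV.1 with $B=\emptyset$, use $\|y_o\|\le\kappa\|\mathbf Ay_o\|$, and average over $o$ with weights $\pi_o$. This gives
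$$\|y\|_\pi^2\le R\big(\|y\|_\pi\|f\|_\pi+H\|f\|_\pi^2\big).\tag{13}$$
As $H\le R$, it follows that $\|y\|_\pi\le2R\|f\|_\pi$. Lemma 4 with $K=2R$ gives $T\le t_0\le18R$. Note that $2H\le t_0$ and $2t_0\le T_*$.

*(b)* Let $\mathcal S_2$ be the space of functions $\mathbf Y$ whose values are complex $N\times N$ matrices with $\mathbf Y_i=\mathbf Y_i^{\mathrm T}=\mathbf P_i\mathbf Y_i\mathbf P_i$. The map
$$(\mathbf M_2\mathbf Y)_i=\mathbf P_i\Big(\sum_jw_{ij}\mathbf Y_j\Big)\mathbf P_i$$
is a contraction of $\mathcal S_2$. Let $\mathbf F=(\mathbf I-\omega\mathbf M_2)\mathbf Y$. Since $\mathbf Z\mapsto\mathbf P_i\mathbf Z\mathbf P_i$ is an orthogonal projection fixing $\mathbf Y_i$, (12) holds for $\mathbf Y$ and $\mathbf F$.

Let $u_\nu$ be column $\nu$ of $\mathbf A^{-1}$. It is orthogonal to every row except $a_\nu$, so $\mathbf P_iu_\nu=u_\nu$ for $i\notin S_\nu$. Consequently, $y_i=\mathbf Y_iu_\nu$ and $f_i=\mathbf F_iu_\nu$ satisfy the hypotheses of Theorem IV.1 with $B=S_\nu$. Sum its conclusion over $\nu$, and use $\|\mathbf Z\mathbf A^{-1}\|_F\le\kappa\|\mathbf Z\|_F$. We get
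$$\|\mathbf A\mathbf Y_o\mathbf A^{-1}\|_F^2\le R\big(\mathcal D(\mathbf Y)+H\|\mathbf F\|_\pi^2\big).$$

Symmetry avoids any further loss in $\kappa$. Let $\sigma_p$ be the singular values of $\mathbf A$. In a real orthonormal basis of right singular vectors, $\mathbf Y_o$ has entries $Y_{pq}=Y_{qp}$, and
$$\|\mathbf A\mathbf Y_o\mathbf A^{-1}\|_F^2=\sum_{p,q}\frac12\Big(\frac{\sigma_p^2}{\sigma_q^2}+\frac{\sigma_q^2}{\sigma_p^2}\Big)|Y_{pq}|^2\ge\|\mathbf Y_o\|_F^2 .$$
So (13) holds for $\mathbf Y$ and $\mathbf F$, and Lemma 4 gives $\|\mathbf M_2^{t_0}\|_\pi\le\frac12$.

Now take $\mathbf Y_i=\mathbf P_i$. Then $\|\mathbf Y\|_\pi\le\sqrt N$, and $(\mathbf M_2^t\mathbf Y)_i=\mathbb E_i[\mathbf\Phi_t\mathbf\Phi_t^{\mathrm T}]$ by induction. Taking traces, for every integer $r\ge0$,
$$\mathbb E_\pi\|\mathbf\Phi_{rt_0}\|^2\le\sqrt N\,\|\mathbf M_2^{rt_0}\mathbf Y\|_\pi\le N2^{-r}.$$

It remains to start from a fixed agent $i$. Since $t_0\ge2H$, Markov's inequality and the Markov property give $\mathbb P_i(\tau_j>rt_0)\le2^{-r}$ for every $j$. If $\tau_j\le rt_0$, then $\mathbf\Phi_{2rt_0}$ contains the product over times $\tau_j,\dots,\tau_j+rt_0$ as a consecutive factor. Hence
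$$\mathbb E_i\|\mathbf\Phi_{2rt_0}\|^2\le2^{-r}+\mathbb E_j\|\mathbf\Phi_{rt_0}\|^2 .$$
Average over $j$ with weights $\pi_j$, and take $r=\lfloor t/T_*\rfloor$. Since $\|\mathbf\Phi_t\|$ is nonincreasing in $t$, part (b) follows.

*(c)* Fix $j$. A row known only to $j$ gives, through the corresponding column of $\mathbf A^{-1}$, a real unit vector $u$ with $\mathbf P_iu=u$ for all $i\ne j$. Let $\mathbf W_j$ be $\mathbf W$ with row and column $j$ set to zero. It is entrywise nonnegative. So there are scalar functions $g,h\ge0$, of unit norm and vanishing at $j$, with
$$\langle h,\mathbf W_j^{\,t}g\rangle_\pi=\|\mathbf W_j^{\,t}\|_\pi\qquad\text{for }t=T.$$
The function $gu$ lies in $\mathcal S$. Moreover, $u^{\mathrm T}\mathbf\Phi_tu$ equals 1 on walks avoiding $j$, and it is at least $-1$ on all walks. By (1),
$$\tfrac12\ge\langle hu,\mathbf M^t(gu)\rangle_\pi\ge2\langle h,\mathbf W_j^{\,t}g\rangle_\pi-\langle h,\mathbf W^tg\rangle_\pi\ge2\|\mathbf W_j^{\,t}\|_\pi-1 .$$
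Thus $\|\mathbf W_j^{\,t}\|_\pi\le\frac34$, and so $\mathbb P_\pi(\tau_j>rT)\le(3/4)^r$ for all $r\ge0$. It follows that $\mathbb E_\pi\tau_j\le4T$, and (4) gives $H\le8T$. ∎

### Analysis of the Worst Cases

The first construction is in the spirit of Oswald's examples for the cyclic order [8].

*Proof of Theorem III.5.* Index the agents by $\mathbb Z_n$, so that $(\mathbf My)_i=\frac12(y_i+\mathbf P_iy_{i+1})$. Let $q=2m+1$ be the largest odd integer not exceeding $n/\kappa^2$. Let $\mathbf\Pi$ be the real orthogonal projection with entries
$$\Pi_{i,i+d}=\frac1n\sum_{|r|\le m}e^{-2\pi\mathrm ird/n}.$$
Take $\mathbf A=\mathbf I+(\kappa-1)\mathbf\Pi$. Its condition number is $\kappa$, and $\mathbf A\mathbf A^{\mathrm T}=\mathbf I+\beta\mathbf\Pi$ with $\beta=\kappa^2-1$. Put
$$\Lambda=\frac\beta{2\pi}\sum_{j=1}^q\frac1j\ge\frac3{16\pi}\kappa^2\ln(n/\kappa^2),$$
where the inequality uses $n/\kappa^2<(q+1)^2$. It suffices to prove $T\ge c\Lambda^2H$. For $\Lambda<6$ this follows from Theorem III.3(c), so assume $\Lambda\ge6$.

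For complex $z$ with $|z|\le3/\Lambda$, set
$$\zeta=e^{2\pi\mathrm i(m+1)/n},\qquad\xi=\zeta e^{z/n},\qquad y_i=\sum_{d=0}^{n-1}\xi^da_{i+d}\ne0 .$$
Summing geometric series gives
$$a_i^{\mathrm T}y_i=1+(e^z-1)\Psi(z),\qquad\Psi(z)=\frac\beta n\sum_{j=1}^q\frac1{e^{(z+2\pi\mathrm ij)/n}-1}.$$
The Bernoulli series shows that $|(e^u-1)^{-1}-u^{-1}|\le1$ for $0<|u|\le\pi$. This applies to each term, because $q\le n/4$. Also,
$$\sum_{j\ge1}\Big|\frac1{z+2\pi\mathrm ij}-\frac1{2\pi\mathrm ij}\Big|\le\sum_{j\ge1}\frac{|z|}{2\pi(2\pi-1)j^2}\le\frac{|z|}{20}.$$
Since $\beta q\le n$ and $\beta\le2\pi\Lambda$,
$$|\Psi(z)+\mathrm i\Lambda|\le\frac{\beta q}n+\frac{\beta|z|}{20}\le2 .$$
In particular, $|1/\Psi(z)|\le3/(2\Lambda)\le1/4$. The continuous map $z\mapsto\operatorname{Log}(1-1/\Psi(z))$ therefore sends the disc $|z|\le3/\Lambda$ into itself. By Brouwer's theorem it has a fixed point $z$. At this point $a_i^{\mathrm T}y_i=0$ for all $i$, and
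$$e^{2\operatorname{Re}z}=1+\frac{1-2\operatorname{Re}\Psi(z)}{|\Psi(z)|^2}\le1+\frac{12}{\Lambda^2}.$$
Hence $\operatorname{Re}z\le6/\Lambda^2$.

The identity $\xi y_{i+1}=y_i+(\xi^n-1)a_i$ gives $\mathbf P_iy_{i+1}=\xi^{-1}y_i$. So $(\zeta^iy_i)_i$ is an eigenvector of $\mathbf M$, with eigenvalue
$$\lambda=\tfrac12(1+e^{-z/n})=e^{-z/(2n)}\cosh\frac z{2n}.$$
Using $|\cosh u|\ge|\cos(\operatorname{Im}u)|$, we find
$$\ln\frac1{|\lambda|}\le\frac{\operatorname{Re}z}{2n}+\frac{|z|^2}{4n^2}\le\frac4{n\Lambda^2}.$$
Now (5) and $H=2(n-1)$ give $T\ge c\Lambda^2H$. ∎

**Remark 2.** The $f$ Bound of [6] asserts that the product along every covering walk has norm at most $(1-\varphi)^{n/2}$, where $\varphi^{-1}=n\max_i\|a_i\|^2\|\mathbf A^{-1}\|^2$. In the example above, $\|a_i\|^2\le2$ and $\|\mathbf A^{-1}\|=1$, so that bound is at most $e^{-1/4}$. But the product once around the ring has the eigenvalue $e^{-z}$, whose modulus tends to 1 as $\Lambda\to\infty$. That estimate therefore cannot hold as stated. Theorem III.3(b) provides an averaged substitute.

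*Proof of Theorem III.6.* For the upper bound, let $y\in\mathcal S$. The scalar function $a_\mu^{\mathrm T}y$ vanishes on $S_\mu$ and has at most $n$ poles. Lemma 1 gives
$$|a_\mu^{\mathrm T}y_o|^2\le3nH\,\mathcal D(a_\mu^{\mathrm T}y).$$
Summing over $\mu$ yields $\|y_o\|^2\le3n\kappa^2H\mathcal D(y)$ for every $o$. By (12), Lemma 4 applies with $K=3n\kappa^2H$, so $T\le27\kappa^2nH$.

For the lower bound, we make pairs of agents simulate projections onto slowly turning lines. Such lines are a known slow case for the cyclic order [9]. Let $n=2m$, and label the agents $(p,\pm)$ with $p\in\mathbb Z_m$. Agent $(p,\pm)$ knows the row $(e_p,\pm v_p)\in\mathbb R^m\times\mathbb R^2$, where
$$v_p=\frac1{\sqrt m}\Big(1,\ \frac{\sqrt2}\kappa\cos\frac{2\pi p}m\Big).$$
Then $\mathbf A^{\mathrm T}\mathbf A=2\operatorname{diag}(1,\dots,1,\kappa^{-2})$, so the condition number is $\kappa$. Take $b=0$.

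Let $\mathbf W=(1-\eta)\mathbf W'+\eta\mathbf W''$ with $0<\eta<1$. Here $\mathbf W'$ moves to a uniformly chosen agent of the same pair, and $\mathbf W''$ to a uniformly chosen agent of the next pair. From any state, the next entry into a given pair takes mean time at most $m/\eta$. It lands on either agent of that pair with probability $\frac12$. Thus $H\le2m/\eta$.

Correspondingly, $\mathbf M=\mathbf M'+\eta(\mathbf M''-\mathbf M')$ on $\mathcal S$. Since $\mathbf W'$ is an orthogonal projection, $\mathbf M'$ is symmetric. Its fixed space consists of the functions for which both agents of pair $p$ hold the same vector
$$u_p\in K_p=\{(x,z):x_p=0,\ v_p^{\mathrm T}z=0\}.$$
The compression of $\mathbf M''$ to this space is $(u_p)_p\mapsto(\mathbf Q_pu_{p+1})_p$, where $\mathbf Q_p$ is the orthogonal projection onto $K_p$.

Let $\phi_p$ be the polar angle of $v_p$, and put $h_p=(0,-\sin\phi_p,\cos\phi_p)\in K_p$. Then
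$$\mathbf Q_ph_{p+1}=\cos(\phi_{p+1}-\phi_p)\,h_p,\qquad|\phi_{p+1}-\phi_p|\le\frac9{\kappa m}\le1 .$$
The compression thus contains a cyclic shift with positive weights. Their geometric mean $\gamma\ge1-41/(\kappa m)^2$ is one of its eigenvalues.

We now use first-order perturbation theory [19, Ch. II, §2.3]. If $\lambda_0$ is an eigenvalue of a symmetric operator $\mathbf M'$, and $\theta$ is an eigenvalue of the compression of $\mathbf E$ to its eigenspace, then $\mathbf M'+\eta\mathbf E$ has an eigenvalue $\lambda_0+\eta\theta+o(\eta)$. Hence $\mathbf M$ has an eigenvalue
$$\lambda=1-\eta(1-\gamma)+o(\eta).$$
For small $\eta$ this gives $\ln(1/|\lambda|)\le42\eta/(\kappa m)^2$. By (5),
$$T\ge\frac{\ln2}{42}\cdot\frac{\kappa^2m^2}\eta\ge\frac{\ln2}{168}\,\kappa^2nH.\qquad∎$$

**Remark 3.** If $\mathbf W$ is reversible, the Dirichlet principle applied to $|g|$ gives Lemma 1 without the factor $s+1$. The first part of the preceding proof then yields $T\le18\kappa^2H$ for every system with a unique solution. The additional factors in Theorems III.5 and III.6 are therefore caused by nonreversibility.

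## V. Conclusions

For nonsingular systems of bounded condition number with one row per agent, the hitting time determines the convergence time on every fixed strongly connected network, up to a factor $O(\log^2n)$. In the range $2\le\kappa\le n^{1/3}$, the worst ratio $T/H$ has order exactly $\kappa^4\log^2n$. For overdetermined systems it can reach order $\kappa^2n$, and no more. So for well-conditioned independent equations a network should be designed to have a small hitting time, while for dependent equations this criterion alone is insufficient.

We have not determined the optimal dependence on the number $k$ of copies of each equation. Nor have we characterized the individual networks on which the logarithmic loss occurs.
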